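# DISTRIBUTED TRAINING PAST THE LATENCY BARRIER IN FIXED DIMENSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Suppose $J$ workers train a smooth non-convex model for $N$ iterations, with messages that are $c$ iterations stale. Delayed and Temporally Sparse (DTS) update reaches squared gradient norm $O(1/\sqrt{JN}+c^2J/N)$. The best known methods lower the second term to $c/N$, which is optimal when the dimension may grow with $N$. We show that **this term can be improved polynomially in every fixed dimension $d$**, under the assumptions of DTS. Our method, **S**can **A**nd **T**rap (SAT), replaces it by $(JN)^{-2/(d-1)}(c/N)^{(d-5)/(d-1)}$ for $d\ge3$. For $d\le5$, it matches or beats synchronous SGD with latency almost as long as the whole run. For $d\ge7$ and sufficiently high latency, a warm start attains the minimax rate $(Jc)^{-2/(d-1)}(c/N)^2$. All rates hide logarithms and constants that grow with $d$.

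## 1 INTRODUCTION

Training data often sits on several continents and cannot be moved. A message between such sites can take longer than a gradient computation, so an algorithm must make progress on old information.

*Distributed Training Across the World* addresses this with DTS. Its main theorem assumes smooth local objectives with bounded gradients and variances. It retains the $1/\sqrt{JN}$ rate of synchronous SGD (SSGD) while $c\lesssim N^{1/4}J^{-3/4}$. Large-batch SGD extends the range to $c\lesssim\sqrt{N/J}$. Past that point its error is $c/N$, and more workers do not help. The matching lower bounds, however, use more and more parameters as the target accuracy improves, whereas a given model has a fixed size.

In this work the dimension is held fixed. Our contributions are:

- We give an algorithm that polynomially improves on $c/N$ whenever that term dominates. For $d\le4$ it also improves on $1/\sqrt{JN}$. The rank of the gradients can replace $d$.
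- We determine the minimax rate at high latency, against all randomized algorithms.
- We show that in dimension 16 the rate $1/\sqrt{JN}$ is already optimal, and that in dimension 17 so is the tolerance $\sqrt{N/J}$.

## 2 RELATED WORK

**Latency-tolerant training.** Delayed averaging was developed further by Zhu et al. (2021), Zhou & Pu (2026) and Maziane et al. (2026). Large-batch SGD and SCAFFOLD (Karimireddy et al., 2020) attain $O(1/\sqrt{JN}+c/N)$. This is optimal among dimension-free rates (Arjevani et al., 2023; Tyurin & Richtárik, 2024). Other gains need extra assumptions, such as Hessian similarity (Tovmasyan et al., 2026).

**Stationary points in low dimension** were studied by Vavasis (1993). The trapping method that we use is due to Bubeck & Mikulincer (2020) and Hollender & Zampetakis (2023), and Zhou et al. (2025) study its round complexity. These are the closest works to ours. They use exact function values, while our workers have only noisy gradients of different objectives.

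**Warm starts** by random sampling go back to Aldous (1983). Brânzei & Li (2022) use them for discrete local search in few rounds.

## 3 APPROACH

Once a batch is large enough to estimate a gradient, further samples at the same point are wasted. SAT spreads them over a surface and uses them to take a longer step.

We use the following notation:

- $t$, $p$: delay and synchronization period, with staleness $c=t+p\le N$.
- $L$, $G^2$, $\sigma^2$, $\Delta$: smoothness, gradient second moment, variance and initial gap.
- $R=N/c$: number of rounds.
- $B=L\Delta Jc/G^2$: normalized batch size per round.
- $\tilde O,\tilde\Omega,\tilde\Theta$: bounds up to a factor $C_d\Lambda^{C}$, where $\Lambda=\ln(3JN(1+B))$.
- $\Xi$: a factor $C_d\Lambda^C$ with sufficiently large constants.

We take $d\ge3$, adding dummy coordinates if necessary.

### 3.1 SCAN

A scan reconstructs the loss on a grid in a hyperplane. Integrating gradients separately to every grid point would cost one batch per point. We instead use an integral representation of Sobolev type, in which all points share the same samples. This saves two powers of the grid resolution.

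### 3.2 TRAP

SAT scans the faces of a cube around the current point and moves if it finds a much lower value. Otherwise the cube contains a nearly stationary point, which SAT locates by cutting the cube repeatedly.

### 3.3 SCAN AND TRAP WITH A WARM START

If we start from the best of many random points, the set of lower points has small volume. A coarse scan then rules out almost all of a face, and only the remainder needs a fine scan. The steps can therefore lengthen as the loss falls.

| Method | Regime | $\mathbb E\Vert\nabla f\Vert^2$ |
|---|---|---|
| DTS | any $d$ | $(JN)^{-1/2}+c^2J/N$ |
| Best earlier rate | any $d$ | $(JN)^{-1/2}+c/N$ |
| SAT | $d=3,4,5$ | $(JN)^{-1},\ (JN)^{-2/3},\ (JN)^{-1/2}$ |
| SAT | $B\ge R$ | $(JN)^{-2/(d-1)}(c/N)^{(d-5)/(d-1)}$ |
| Warm-started SAT | $d\ge7$, $B\ge R^{\kappa_d}$ | $(Jc)^{-2/(d-1)}(c/N)^2$ |

Table 1: Rates for fixed $L,\Delta,G$, with $\kappa_d=4d(d-1)/(d-6)$. The SAT rows hide logarithms and require $c\le N/\Xi$.

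## 4 RESULTS

### 4.1 SETTINGS

Each worker computes one stochastic gradient per iteration, and other computation is free. Messages leave at the end of iterations divisible by $p$. One sent after iteration $n$ is available from iteration $n+t+1$. We write $\mathcal E$ for the minimax value of $\mathbb E\|\nabla f(\hat w)\|^2$, where $\hat w$ is the output.

### 4.2 RATES

For $R\ge\Xi$, the better of SAT (Theorem A.4) and large-batch SGD gives
$$\mathcal E\le O\Big(\sigma\sqrt{\tfrac{L\Delta}{JN}}\Big)+\frac{L\Delta c}{N}\min\Big\{O(1),\ \tilde O\Big(\Big(\frac{G^2N}{L\Delta Jc^2}\Big)^{\frac2{d-1}}\Big)\Big\}.$$

For the comparisons below, let $J\ge2$, $\sigma=G$, $G^2\ge L\Delta$ and $B\ge R\ge\Xi$. Theorems A.4, A.6 and A.11 give the following.

- If $R=\tilde O(1)$, then $\mathcal E=\tilde\Theta(L\Delta B^{-2/(d-1)})$. So the SSGD rate survives such latency exactly when $d\le5$.
- If $d\ge7$ and $B\ge R^{\kappa_d}$, then $\mathcal E=\tilde\Theta(L\Delta R^{-2}B^{-2/(d-1)})$.
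- If $d\ge16$, then
$$\tilde\Omega\big(\tfrac{L\Delta}R(R/B)^{5/(d-6)}\big)\le\mathcal E\le\tilde O\big(\tfrac{L\Delta}R(R/B)^{2/(d-1)}\big).$$

## 5 CONCLUSION

In any fixed dimension, extra workers keep reducing the error even when latency is the bottleneck. Two limitations remain. Our constants are at least exponential in $d$, so the bounds give no practical gain for large full-rank models. At intermediate latency, the exponents $2/(d-1)$ and $5/(d-6)$ do not match.

## REFERENCES

- Aldous (1983). Minimization algorithms and random walk on the $d$-cube.
- Arjevani, Carmon, Duchi, Foster, Srebro & Woodworth (2023). Lower bounds for non-convex stochastic optimization.
- Arjevani & Shamir (2015). Communication complexity of distributed convex learning and optimization.
- Brânzei & Li (2022). The query complexity of local search and Brouwer in rounds.
- Bubeck & Mikulincer (2020). How to trap a gradient flow.
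- Hollender & Zampetakis (2023). The computational complexity of finding stationary points in non-convex optimization.
- Karimireddy et al. (2020). SCAFFOLD: Stochastic controlled averaging for federated learning.
- Lasry & Lions (1986). A remark on regularization in Hilbert spaces.
- Maziane, Mahran, Maranjyan & Richtárik (2026). LOSCAR-SGD. arXiv:2605.20866.
- Tovmasyan et al. (2026). SCAFFOLD under Hessian similarity. arXiv:2610.35663.
- Tyurin & Richtárik (2024). On the optimal time complexities in decentralized stochastic asynchronous optimization.
- Zhou, Han, Takeda & Sugiyama (2025). The adaptive complexity of finding a stationary point.
- Zhou & Pu (2026). Accelerating decentralized optimization via overlapping local steps. arXiv:2601.01493.
- Zhu et al. (2021). Delayed gradient averaging.

# A APPENDIX

## A.1 CONNECTION TO HIDDEN-PATH LOWER BOUNDS

Our hard objective hides a descending path, following Aldous (1983), Vavasis (1993) and Bubeck & Mikulincer (2020). We also borrow the smoothing of Lasry & Lions (1986), the rarely informative oracle of Arjevani et al. (2023), and the odd–even split of Arjevani & Shamir (2015).

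A deep smooth valley is wide, and hence easy to follow. Our new ingredient is a hierarchy of rooms with hidden exits, which hinders this at every scale without creating stationary points.

## A.2 THEORETICAL JUSTIFICATION

We minimize $f=\frac1J\sum_jf_j$ over $\mathbb R^d$, where $f(0)-\inf f\le\Delta$.

**Assumption 1.** *Each $\nabla f_j$ is $L$-Lipschitz.*

**Assumption 2.** *A call by worker $j$ at $w$ returns $g=\nabla F_j(w;\zeta)$ for a fresh independent sample $\zeta$. It has mean $\nabla f_j(w)$, variance at most $\sigma^2$, and $\mathbb E\|g\|^2\le G^2$.*

### A.2.1 PROOF OF THE CONVERGENCE OF SCAN AND TRAP

Given $K>0$, put $\epsilon^2=L\Delta/K$ and replace $f$ by $L\epsilon^{-2}f(\epsilon\,\cdot/L)$. The new objective is 1-smooth, with gap at most $K$ and second moment at most $G^2/\epsilon^2$. Put $P=Jc\epsilon^2/G^2=B/K$. We will always choose $K$ and $D\ge4$ so that $D^{(d-3)/2}\le P$.

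Let $Q$ be an axis-parallel box with longest side $r$ that contains the current point $x$. A *slice* $\Sigma$ is the intersection of $Q$ with a hyperplane normal to an axis. A *scan* of $\Sigma$ lists points $z\in\Sigma$ with numbers $b(z)\ge f(z)-f(x)$. For every $y\in\Sigma$ with $f(y)\le f(x)$, some listed $z$ must satisfy
$$\|z-y\|\le\sqrt r,\qquad b(z)\le f(y)-f(x)+5r.\tag{1}$$

---

**Scan and Trap Algorithm**

1. Set $x=0$ and $r=D$.
2. **Travel.** Scan the faces of the cube $Q$ with centre $x$ and side $r$. If some $b(z)\le-r$, move $x$ to $z$ and repeat.
3. **Zoom.** While the longest side $r$ of $Q$ is at least 4:
   - Scan the slices at one third and two thirds of that side.
   - Move $x$ to a minimizer of $b(z)+\eta\|z-x\|$ over the listed points and $x$ itself. Here $b(x)=0$, and initially $\eta=12$.
   - Remove the outer third of $Q$ farther from the new $x$.
   - Set $\eta\leftarrow\eta(1+6/\sqrt r)+31$.
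4. **Output** $x$.

---

Our grids include the boundary of the slice. Rounding $y$ to a vertex of its cell without bias cancels the linear term in the smoothness inequality. So for spacing at most $h$, some vertex $z$ has
$$\|z-y\|\le\sqrt d\,h,\qquad f(z)\le f(y)+dh^2/2.\tag{2}$$

**Lemma A.1.** *In $\tilde O(c)$ iterations, the workers can estimate $f(z)-f(x)$ with high probability:*

*(a) for any $n$ points within distance $\rho$ of $x$, with error $\rho\sqrt{n/P}$;*

*(b) for all grid points of a slice and a given $h\le r/2$, with error $dh^2+r(r/h)^{(d-3)/2}/\sqrt P$.*

*The terms containing $P$ can be divided by any $\tilde O(1)$ factor.*

*Proof.* We define random probes. Let $U$ be uniform on $[0,1]$.

(a) Pick one of the points $z$ uniformly and call the oracle at $x+U(z-x)$. Assign $n\langle g,z-x\rangle$ to $z$ and zero to the others. On worker $j$, each entry has mean $f_j(z)-f_j(x)$ and second moment at most $n\rho^2G^2/\epsilon^2$.

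(b) Let $\Sigma_1$ be the $(d-1)$-dimensional cube of side $2r$ with the same hyperplane and centre $o$ as $\Sigma$. Put
$$\alpha=h/r,\qquad z'=o+\frac{z-o}{1-\alpha}\in\Sigma_1,\qquad \Sigma_\lambda=z'+\lambda(\Sigma_1-z').$$
Let $A_\lambda$ be the average of $f$ over $\Sigma_\lambda$. The cube $\Sigma_\alpha$ has centre $z$ and side $2h$, so $|A_\alpha-f(z)|\le dh^2$.

Let $Y$ be uniform on $\Sigma_1$. Differentiating $A_\lambda$ and integrating over $[\alpha,1]$ gives
$$A_1-A_\alpha=\mathbb E\langle\nabla f(Y),v_z(Y)\rangle,\qquad v_z(Y)=(Y-z')\int_\alpha^1\lambda^{-d}\mathbf 1\{Y\in\Sigma_\lambda\}\,d\lambda.$$
By Minkowski's inequality,
$$\|v_z\|_{L^2}\le2r\sqrt d\int_\alpha^1\lambda^{-(d-1)/2}d\lambda\le2r\sqrt d\,\alpha^{-(d-3)/2}\ln(1/\alpha).$$
Use the probe
$$\langle g(x+U(Y-x)),Y-x\rangle-\langle g(Y),v_z(Y)\rangle.$$
Its mean, averaged over workers, is $A_\alpha-f(x)$. Its two oracle calls do not depend on $z$.

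In both cases, average $c$ probes from each worker, which divides the variance by $Jc$. Taking $\tilde O(1)$ times more probes removes any $\tilde O(1)$ factor. Finally, take the median of $O_d(\Lambda)$ independent averages. Exchanging the samples takes at most $c$ iterations. $\square$

Our runs make $e^{O_d(\Lambda)}$ estimates, so the medians make all of them accurate except with probability $1/(Jc)$. In the original units, failure adds at most $G^2/(Jc)\le\epsilon^2$ to the expected error. From now on we assume all estimates are accurate.

**Lemma A.2.** *For $4\le r\le D$, a scan takes $\tilde O(c)$ iterations.*

*Proof.* Use a grid of spacing at most $h=\sqrt{r/d}$. Lemma A.1(b) gives error at most $2r$. Add $2r$ to each estimate and apply (2). $\square$

**Lemma A.3.** *Each Travel move lowers $f$ by at least $r$. If Travel ends with side $r_0$, then Zoom uses $O_d(\ln r_0)$ scans and returns $x$ with $\|\nabla f(x)\|=O_d(\ln r_0)$.*

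*Proof.* The first claim is immediate. For the second, we maintain
$$f(y)>f(x)-\eta\|y-x\|\quad\text{for all }y\in\partial Q.\tag{3}$$
When Travel ends, (1) gives $f(y)>f(x)-6r$ on $\partial Q$. This implies (3) with $\eta=12$.

A Zoom move to $x'$ satisfies $f(x')+\eta\|x'-x\|\le f(x)$. The triangle inequality therefore preserves (3) on the old boundary. On the new face, (3) is trivial where $f(y)>f(x)$. Elsewhere, (1) and the choice of $x'$ give
$$f(y)\ge f(x')-\eta\|y-x'\|-5r-\eta\sqrt r.$$
Since $\|y-x'\|\ge r/6$, the updated $\eta$ restores (3).

The side $r$ shrinks by $2/3$ every $d$ steps. Hence $\prod(1+6/\sqrt r)=O_d(1)$, and the final $\eta$ is $O_d(\ln r_0)$. Strictness in (3) makes $x$ an interior point. Apply (3) and smoothness where the ray along $-\nabla f(x)$ meets $\partial Q$. This gives $\|\nabla f(x)\|\le\eta+2\sqrt d$. $\square$

**Theorem A.4.** *If $B\ge R\ge\Xi$, then within $N$ iterations SAT returns $\hat w$ with*
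$$\mathbb E\|\nabla f(\hat w)\|^2=\tilde O\Big(\frac{L\Delta}R\Big(\frac RB\Big)^{2/(d-1)}\Big).$$

*Proof.* Take $D=4(B/R)^{2/(d-1)}$ and $K=RD/\Xi$. Then $P=\frac\Xi4(B/R)^{(d-3)/(d-1)}\ge D^{(d-3)/2}$. Travel makes at most $K/D=R/\Xi$ moves, so the run takes $\tilde O(c)(1+R/\Xi)\le N$ iterations. By Lemma A.3, the error is $\tilde O(L\Delta/K)$. $\square$

**Corollary A.4.1.** *For fixed $L,\Delta,G$ and every $c\le N/\Xi$, the rate $\tilde O((JN)^{-2/(d-1)})$ is attainable.*

*Proof.* Run SAT as though $c=\lfloor N/\Xi\rfloor$. Then $B\ge R$ unless $JN$ is bounded. $\square$

### A.2.2 PROOF OF THE CONVERGENCE WITH A WARM START

Let $d\ge7$, $D=P^{2/(d-3)}$ and $X=K/D\ge1$. Assume
$$X^{d+2}\le D^{(d-6)/2}.\tag{4}$$
Replace $f$ by $\frac12(f+\sqrt{1+\|\cdot\|^2})$. This preserves the normalized bounds, and gradient norm $a$ for the new function implies at most $2a+1$ for the old one. The set $\{f\le f(0)\}$ now lies in the ball of radius $2K$ about the origin.

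---

**Warm-Started Algorithm**

1. Draw $n=\lceil P/X^2\rceil$ uniform points in that ball. Use Lemma A.1(a) to bound each $f(z)-f(0)$ from above, to within $2D$.
2. Start at the point $x_0$ with the smallest bound, including the origin with bound zero.
3. Run Travel and Zoom. Let $\delta$ be the sum of the sides of the Travel moves made so far. Travel uses side $D$ while $\delta<4D$, and afterwards
$$r(\delta)=\delta(D/\delta)^{(d-3)/(2d-2)}\in[D,\delta].$$

---

The points below all $n$ samples fill more than a fraction $q$ of the ball with probability at most $(1-q)^n$. So, except with probability $1/(Jc)$,
$$\mathcal A=\{f<f(x_0)-2D\}\quad\text{has volume }\tilde O(K^d/n).$$
Throughout the run, $f(x)\le f(x_0)-\delta$.

**Lemma A.5.** *For $\delta\ge4D$ and $D<r\le r(\delta)$, a scan takes $\tilde O(c)$ iterations.*

*Proof.* Put $h=\sqrt{\delta/(40d)}$. By (4), $\delta\le K\le D^{3/2}$, so $h\le r/2$. All sides of $Q$ are at least $2r/3$, so the slice has a grid with spacings in $[h/2,h]$. Since
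$$r(r/h)^{(d-3)/2}/\sqrt P=O_d(\delta),$$
Lemma A.1(b) estimates this grid to within $\delta/20$. Keep the points whose estimate is at most $\delta/10$. By (2), every $y$ with $f(y)\le f(x)$ is within $\sqrt\delta$ of a kept point.

A kept point $z$ has $f(z)\le f(x)+0.15\delta$. On the half-ball
$$\{z+v:\|v\|<h/4,\ \langle v,\nabla f(z)\rangle\le0\}$$
we therefore have $f<f(x)+\delta/2$. These half-balls are disjoint and lie in $\mathcal A$. Hence only $\tilde O(K^d/(nh^d))$ points are kept.

Now take a grid with spacings between $\frac12\sqrt{r/d}$ and $\sqrt{r/d}$. List its points within $2\sqrt\delta$ of a kept point. By (4), their number is
$$\tilde O\big(K^d/(nr^{d/2})\big)\le\tilde O\big(X^{d+2}D^{d/2}/P\big)\le\tilde O(P).$$
Lemma A.1(a) estimates them to within $2r$, and we finish as in Lemma A.2. $\square$

**Theorem A.6.** *If $d\ge7$, $R\ge\Xi$ and $B\ge R^{\kappa_d}$, then within $N$ iterations warm-started SAT returns $\hat w$ with*
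$$\mathbb E\|\nabla f(\hat w)\|^2=\tilde O\big(L\Delta R^{-2}B^{-2/(d-1)}\big).$$

*Proof.* Take $K=(R/\Xi)^2B^{2/(d-1)}$. Then
$$X=(R/\Xi)^{(2d-2)/(d-3)}\le R^3,\qquad D\ge B^{2/(d-1)}/R\ge R^{(7d+6)/(d-6)},$$
which gives (4).

Doubling $\delta$ takes at most $1+(\delta/D)^{(d-3)/(2d-2)}$ moves. Since $\delta\le K$, there are $O_d(X^{(d-3)/(2d-2)})=O_d(R/\Xi)$ moves in total. Conclude as in Theorem A.4. $\square$

**Corollary A.6.1.** *Theorems A.4 and A.6 hold in any ambient dimension if all stochastic gradients lie in one unknown subspace of dimension $d$.*

*Proof.* Start with $E=\{0\}$. Run the algorithm on $f|_E$ with budget $N/(2d+2)$, then draw $c$ gradients per worker at its output. Stop if all lie in $E$. Otherwise enlarge $E$ to contain them and repeat. There are at most $d+1$ runs.

Let $q$ be the probability that a test gradient leaves $E$, averaged over workers. By Cauchy–Schwarz, the part of $\nabla f$ orthogonal to $E$ has squared norm at most $G^2q$. Each run thus adds at most $G^2qe^{-Jcq}\le G^2/(Jc)\le\epsilon^2$ to its error within $E$. $\square$

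### A.2.3 PROOF OF THE LOWER BOUNDS

Write points as $(s,y)\in\mathbb R\times\mathbb R^{d-1}$. Fix widths $W_1,\dots,W_k\ge1$ and even integers $n_1,\dots,n_k\ge2$.

**Blocks.** A level-$l$ *block* is an interval made of $n_l$ level-$l$ *links*, each of length $10W_l$. For $l\ge2$, a level-$(l-1)$ block lies between each two consecutive links. A block has length $m_l=10W_ln_l+(n_l-1)m_{l-1}$, where $m_0=0$. The root block is $[0,m_k]$, and it contains $\nu_l$ blocks of level $l$. Number all links $1,\dots,n$ from left to right, and let $l(i)$ be the level of link $i$. We require
$$W_l\ge300\sqrt{m_l},\qquad W_{l+1}\ge4W_l.\tag{5}$$

**Path.** Let $\gamma(0)=0$, with $\gamma$ affine on each link and constant on either side of $[0,m_k]$. If $i$ is a level-$l$ link of the block $[a,b]$, then $\gamma$ equals $\gamma(a)+\xi_i$ at its right end. The $\xi_i$ are independent and uniform on balls of radius $W_{l(i)}/4$. By induction, $\|\gamma(s)-\gamma(a)\|\le W_l/3$ on the block. Hence $\gamma$ is $1/10$-Lipschitz.

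**Pieces.** A piece is a convex set with a convex value function $V$.

- The graph of $\gamma$ over a link has $V=-s$.
- The *room* of a non-root level-$l$ block $I=[a,b]$ has $V_I=s-2a$ on
$$C_I=\{a\le s\le b+W_l,\ \|y-\gamma(a)\|\le\rho_I(s)\},\qquad \rho_I(s)=\min\{(s-a)/5,W_l\}.$$
On this range of $s$, we have $\|\gamma(s)-\gamma(a)\|\le\rho_I(s)/2$.
- The root room is $\mathbb R^d$, with $V_I(z)=\|z\|$.

*Stage* $i$ consists of link $i$ and the room, if any, that starts at its right end. Let $Z_i$ be their union, and $\mathcal N_i$ its closed $300\sqrt{m_{l(i)}}$-neighbourhood. Minimizing over the root room and stages $1,\dots,i$, define
$$\Phi_i(u)=\min_z\{V(z)+\tfrac12\|u-z\|^2\},\qquad \phi_i(x)=\max_u\{\Phi_i(u)-\|u-x\|^2\},\qquad H_i=\phi_i-\phi_{i-1}\le0.$$
The function $\phi_i+\|\cdot\|^2$ is convex. Since $\Phi_i-\frac12\|\cdot\|^2$ is concave, so is $\phi_i-\|\cdot\|^2$. Thus $\phi_i$ is 2-smooth, with gradient $2(u-x)$ at the maximizer $u$. Also, $\phi_0$ is 1-Lipschitz and $\phi_n(0)-\inf\phi_n\le m_k+1$.

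**Lemma A.7.** *$H_i$ vanishes outside $\mathcal N_i$, and $\|\nabla H_i\|^2\le24m_{l(i)}$. Each value of $s$ meets at most two sets $\mathcal N_i$ per level. If link $i'$ lies in the block starting at the end of link $i$, then $\mathcal N_{i'}\subset\mathcal N_i$.*

*Proof.* Let $i$ be a level-$l$ link of $I=[a,b]$. Take $z=(s,y)\in Z_i$ and put $\tau=s-a$. Then $\|y-\gamma(a)\|\le\min\{\tau/10,W_l/2\}$. So $C_I$ contains the ball about $z$ of radius $\rho=\min\{\tau,\sqrt{m_l}\}/20$. In particular $Z_i\subset C_I$, which gives the nesting claim. The overlap claim follows from (5) and the link lengths.

We have $V_I(z)\le V(z)+3\tau$, and the room of $I$ is present in $\Phi_{i-1}$. Hence $0\le-H_i\le3m_l$. Since $H_i$ is 4-smooth, the gradient bound follows.

Suppose $H_i(x)\ne0$, and let $u$ attain $\phi_{i-1}(x)$. Some $z\in Z_i$, at distance $\ell$ from $u$, then satisfies
$$V(z)+\ell^2/2<\Phi_{i-1}(u)\le V(z)+4\tau+(\ell-\rho)_+^2/2.$$
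So $\ell\min\{\ell,\rho\}<8\tau$, which gives $\ell\le160\sqrt{m_l}$. Moreover,
$$-b\le\phi_{i-1}(x)\le-a+1.1m_l+\ell^2/2-\|u-x\|^2.$$
Thus $\|u-x\|\le114\sqrt{m_l}$, and $x\in\mathcal N_i$. $\square$

**Lemma A.8.** *If $x\notin\mathcal N_n$, then $\|\nabla\phi_n(x)\|\ge1/10$.*

*Proof.* Suppose not, and let $u=(s,y)$ attain $\phi_n(x)$, so that $\|u-x\|<1$. Write $y-\gamma(s)=r\mathbf n$ with $r\ge0$ and $\|\mathbf n\|=1$. Call $z$ *active* if it attains $\Phi_n(u)$, and write $g=u-z=(g_1,g')$.

Optimality of $u$ gives $\langle\nabla\phi_n(x),v\rangle\ge\min_{z\text{ active}}\langle g,v\rangle$ for every $v$. It suffices to find one $v_\pm=(\pm1,\mathbf n)$ with $\langle g,v_\pm\rangle\ge0.16$ for all active $z$.

The end of the path is not active. Otherwise $-m_k+\|g\|^2/2\le\|u\|$ would give $\|g\|\le4\sqrt{m_k}$, and so $x\in\mathcal N_n$. We count room apexes and the origin as path points, since their values agree. First-order optimality of $z=(s_z,y_z)$ leaves three types.

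- **Path.** Here $g_1\le-1+\|g'\|/10$ and $\|g'-r\mathbf n\|\le|g_1|/10$. If $s>0$, then also $g_1\ge-1-\|g'\|/10$, so $|g_1|\le(1+r/10)/0.99$.
- **Non-root room.** Here $g'=\lambda\omega$ with $\lambda\ge0$, $\|\omega\|=1$ and $g_1\ge1-\lambda/5$. If $\lambda>0$, then $y_z=\gamma(a)+\rho_I(s_z)\omega$. So $r\mathbf n$ is within $\rho_I(s_z)/2+|g_1|/10$ of $(\rho_I(s_z)+\lambda)\omega$. Hence $\langle\omega,\mathbf n\rangle\ge1/2$ whenever $|g_1|\le5\lambda$.
- **Root.** Here $\|u\|>1$, $g=u/\|u\|$ and $\Phi_n(u)=\|u\|-1/2$.

*Case 1: $s>0$, and either $r\ge2$ or no path point is active.* Use $v_+$. A path point gives at least $r-1.1|g_1|\ge2/3$. A room point with $|g_1|\le5\lambda$ gives at least $1$. Any other room point has $g_1>5\lambda$, so $g_1\ge25/26$, and it gives at least $0.8g_1$. The root gives at least $(0.9s+r)/(1.1s+r)\ge0.8$.

*Case 2: $s\le0$.* Use $v_-$. The root gives at least $1$, and all other active points have $g_1\le0$. A path point then satisfies $1.01|g_1|+r/10\ge1$, and gives at least $0.9|g_1|+r\ge0.8$. A room point has $\lambda\ge5$ and $|g_1|\le\lambda/5$, and gives at least $\lambda/2$.

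*Case 3: $s>0$, $r<2$, and a path point is active.* Use $v_-$. Every active path point has $g_1<0$, so $s<m_k$ and $\Phi_n(u)\le-s+r^2/2$. Path and room points with $g_1\le0$ are handled as in Case 2.

A room point with $g_1>0$ and $\tau=s_z-a$ would satisfy
$$2\tau+g_1\le(r^2-\lambda^2)/2\le r(r-\lambda)\le2(0.3\tau+0.1g_1),$$
which is impossible.

If the root is active, then $\|u\|-1/2\le-s+r\le\|u\|-0.9s$, so $s\le5/9$. It gives at least $(\|y\|-1.2s)/\|u\|\ge\sqrt{56}/9-2/3>0.16$. $\square$

Put $\pi_1=C_d(\sqrt{m_1}/W_1)^{d-1}$. For $l\ge2$, put $\pi_l=C_d(\sqrt{m_l}/W_{l-1}+W_{l-1}/W_l)^{d-1}$.

**Lemma A.9.** *For fixed $x$ and $i\ge2$, we have $\Pr(x\in\mathcal N_i\mid\xi_1,\dots,\xi_{i-2})\le\pi_{l(i)}$.*

*Proof.* Let $l=l(i)$ and $x=(s,y)$. If $x$ is near the link, then $\|y-\gamma(\bar s)\|\le600\sqrt{m_l}$, where $\bar s$ is the point of the link closest to $s$. In $\gamma(\bar s)$, one of $\xi_{i-1},\xi_i$ has coefficient at least $1/2$. Both range over balls of radius at least $W_{\max(l-1,1)}/4$.

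If $x$ is near the room, then $\xi_i$ lies in a given ball of radius $W_{l-1}+300\sqrt{m_l}$. Comparing volumes proves the claim. $\square$

**Lemma A.10.** *Let $\sigma=G$ and $G^2\ge L\Delta$, and assume (5). Suppose that:*

*(i) $\pi_l(1+RBm_l/m_k)/\nu_l\le(100k)^{-2}$ for every $l$;*

*(ii) either $J\ge2$ and $\nu_1n_1>15R$, or $\nu_1n_1>10RBm_1/m_k$.*

*Then $\mathcal E=\Omega(L\Delta/(k^2m_k))$.*

*Proof.* **Oracle.** Put $S=m_kG^2/(L\Delta)$ and $q_l=m_l/S$, so that $JNq_l=RBm_l/m_k$. Split the workers into two nearly equal groups, owning the odd and even links respectively. If $J=1$, the worker owns every link. With $\zeta$ uniform on $[0,1]$, set
$$F_j(x;\zeta)=\phi_0(x)+\frac J{|\text{group of }j|}\sum_{i\text{ owned by }j}\frac{\mathbf 1\{\zeta\le q_{l(i)}\}}{q_{l(i)}}H_i(x).$$
The global objective is $\phi_n$. By Lemma A.7, each $f_j$ is $26k$-smooth and the second moment is at most $(31k)^2S$. We can therefore rescale arguments and values to meet $L,\Delta,G$, multiplying squared gradients by $\Omega(L\Delta/(k^2m_k))$. By Lemma A.8 and averaging over $\xi$, it suffices to show that the output misses $\mathcal N_n$ with probability at least $1/4$.

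**Ordering the calls.** Cut time into at most $3R$ phases of length $\max\{t+1,p\}$. No message is both sent and used within a phase. In each phase, put one group's calls before the other's, and let every call see all earlier answers. Treat the output as a last call that has $\zeta=0$ and owns every link. The calling group changes at most $6R$ times.

A call *reaches* level $l$ if $\zeta\le q_l$. It *touches* link $i$ if it owns $i$, reaches $l(i)$, and lies in $\mathcal N_i$. Let $\tau_i$ be the first call touching a link numbered $i$ or higher. Through call $\tau_i$, the queries agree with those of a truncated run in which $H_i,H_{i+1},\dots$ are deleted. That run is independent of $\xi_i,\xi_{i+1},\dots$.

**Skips are rare.** Call a level-1 link $i$ *skipped* if call $\tau_i$ touches some $i'>i$. Let $I$, of level $l$, be the smallest block containing both. By nesting, this call reaches level $l$ and lies in $\mathcal N_{i''}$ for some level-$l$ link $i''>i$ of $I$.

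Let $T_I$ count the calls that reach level $l$ and have first coordinate within $W_l$ of $I$. If $T_I\le M_l$, then call $\tau_i$ is among the first $M_l$ such calls of the truncated run. By Lemmas A.7 and A.9, each of these hits such an $\mathcal N_{i''}$ with probability at most $2\pi_l$. Writing $I_l$ for the level-$l$ block containing $i$, we get
$$\Pr(i\text{ skipped})\le\sum_l\big(2\pi_lM_l+\mathbb ET_{I_l}/M_l\big).\tag{6}$$
Averaged over $i$, the value $\mathbb ET_{I_l}$ is at most $2(1+JNq_l)/\nu_l$. Optimizing each $M_l$ and using (i), the expected skipped fraction is at most $1/25$.

By Markov's inequality, two events hold together with probability at least $1/4$: the skipped fraction is at most $2/25$, and at most $4JNq_1$ oracle calls reach level 1.

**Counting.** Suppose both events hold and the output is in $\mathcal N_n$. Then every $\tau_i$ is finite. Pair off consecutive links in each level-1 block. At least $0.4\nu_1n_1$ pairs have no skip, and these pairs occupy disjoint time intervals $[\tau_i,\tau_{i+1}]$. Each interval contains an oracle call reaching level 1. If $J\ge2$, each also contains a change of group. This contradicts (ii). $\square$

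**Theorem A.11.** *Let $\sigma=G$, $G^2\ge L\Delta$ and $RB\ge1$.*

*(a) If $J\ge2$ and $B\ge1$, then $\mathcal E=\Omega_d(L\Delta R^{-2}B^{-2/(d-1)})$ for $d\ge6$. For $3\le d\le5$, the same holds with $R^{-3}$.*

*(b) If $d\ge16$, $J\ge2$ and $B\ge R$, then $\mathcal E=\tilde\Omega\big(\frac{L\Delta}R(R/B)^{5/(d-6)}\big)$.*

*(c) If $d\ge16$, then $\mathcal E=\tilde\Omega\big(G\sqrt{L\Delta/(JN)}\big)$.*

*Proof.* (a) Take $k=1$ and $n_1=16\lceil R\rceil$. Then $m_1=10n_1W_1$ and $\pi_1=O_d((R/W_1)^{(d-1)/2})$. Choosing $W_1=C_dR(RB)^{2/(d-1)}$ in Lemma A.10 gives the bound with $R^{-3}$.

For $d\ge6$, take $W_1=C_dRB^{2/(d-1)}$ and let the path have vertices $\xi_1+\dots+\xi_i$ instead. Lemmas A.7 and A.8 still hold, because for $k=1$ they need only that $\gamma$ is $1/10$-Lipschitz.

By the local limit theorem, a sum of $h$ offsets has density $O_d((W_1\sqrt h)^{-(d-1)})$. So a query of the run truncated at $i$ hits $\mathcal N_{i+h}$ with probability $O_d(\pi_1h^{-(d-1)/2})$. In (6), use a separate count and threshold for the $s$-range of each $\mathcal N_{i+h}$. These counts average $O(B)$ over $i$. The expected skipped fraction is therefore
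$$O_d\Big(\sqrt{\pi_1B}\sum_{h\ge1}h^{-(d-1)/4}\Big)\le\frac1{25}.$$
The rest of the proof of Lemma A.10 is unchanged.

(b), (c) Given large $W$ and $K\ge W$, put $W_l=W^{(6/5)^{l-1}}$. Let $k\ge1$ be least with $W_{k+1}\ge K$. Choose the least even $n_l\ge2$ with $m_l\ge\min\{W_{l+1},K\}$. Then
$$m_l\le\min\{W_{l+1},K\}+20W_l+2m_{l-1}.$$
By induction, $m_l\le2W_{l+1}$ for $l<k$, and $K\le m_k\le25K$. In particular, (5) holds.

Sub-blocks fill at least $1/21$ of each block of level at least 2. So $\nu_lm_l\ge K/\Gamma$, where $\Gamma=21^k\le21\ln^{17}K$. With the convention $W_0=W$, we also have
$$m_l\le25W_{l-1}^{3/2},\qquad \pi_l=O_d\big(W_{l-1}^{-(d-1)/5}\big).$$
For $d\ge16$, it follows that
$$\frac{\pi_l(1+RBm_l/m_k)}{\nu_l}=O_d\Big(W^{-3}+\frac{\Gamma RB\,W^{(16-d)/5}}{K^2}\Big),\qquad \nu_1n_1\ge\frac K{10W\Gamma}.$$

For (b), take $W=\Xi(B/R)^{5/(d-6)}$ and $K=\Xi WR$. For (c), take $W=\Xi$ and $K=\Xi^2\sqrt{RB}$. In both cases $\Xi$ can be chosen to dominate $k^2\Gamma$, so (i) holds. The first alternative of (ii) holds in (b), and the second holds in (c). Lemma A.10 then gives $\mathcal E=\tilde\Omega(L\Delta/K)$. $\square$
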